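# Generic Well-Posedness of Nonconvex Problems of Elasticity under Isotropic Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of an elastic energy over orientation-preserving deformations in dimension $n\ge2$, with a fixed boundary condition. The stored energy $W$ satisfies two-sided growth conditions which control the gradient, its cofactor matrix and the reciprocal of its determinant. No convexity of any kind is assumed. We add to $W$ the term $\mu(x)|Du|^2$, which preserves frame indifference and every point-group symmetry. We prove that for a generic nonnegative weight $\mu\in L^r$, with $r$ finite and sufficiently large, minimizers exist, they all have the same strain, and every minimizing sequence has a strongly convergent subsequence. The exceptional weights form a set which is σ-porous with respect to a power gauge, and there are good weights which vanish outside sets of arbitrarily small volume. Under a stronger growth condition, the minimizer is unique up to a rigid motion. Generic existence can fail if $r=\infty$ or if the orientation constraint is dropped.

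**Keywords:** elastic crystal; generic element; nonconvex variational problem; porous set; symmetry

## 1. Introduction

This paper is concerned with the generic solvability of symmetric variational problems which arise in the theory of elastic crystals. Mizel and Zaslavski [1] described the solutions of a one-dimensional problem from crystallography for a typical symmetric integrand. Zaslavski [2,3] then treated an arbitrary complete metric space with a continuous involution. He proved in [3] that, outside a σ-porous set of invariant objective functions, the minimizers form a single orbit and the problem is well-posed. There, the perturbations are general invariant functions on the metric space. Here we ask what remains true for the energy of a crystal, where a perturbation must be an integral functional whose integrand has all the symmetries of the material.

More precisely, we start from the problem

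$$\int_\Omega W(x,Du(x))\,dx\to\min,\qquad u:\Omega\subset R^n\to R^n,\quad \det Du>0 .$$

For a crystal, $W(x,RFP)=W(x,F)$ for all rotations $R$ and all rotations $P$ in the point group.

Under suitable growth conditions, this problem has a solution if $W$ is polyconvex [4,5]. Existence is also known for certain planar quasiconvex energies [6], and uniqueness results require additional hypotheses, such as small strains [7]. These theorems do not apply to a twinning crystal. Its symmetry produces several energy wells, minimizing sequences oscillate between them, and the infimum may not be attained [8,9]. Convex integration gives minimizers for particular wells and boundary data [10,11]. Deciding when the minimum is attained for an elastic crystal is one of the open problems listed by Ball [12].

The Baire category approach yields existence without convexity [13–15]. However, it does so by means of perturbations such as $\Sigma(x):Du$ or $|Du-D\bar u(x)|$, which destroy both frame indifference and the symmetry of the crystal. A symmetric integrand cannot prefer one of two twin variants at any point.

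We show that a symmetric perturbation is nevertheless sufficient, and that a single scalar coefficient is enough. Under the growth conditions (A1) and (A2) below, the problem with the integrand

$$W(x,F)+\mu(x)|F|^2$$

is well-posed for a generic weight $\mu\ge0$ in $L^r(\Omega)$, where $r$ is finite and sufficiently large. In particular, existence can be obtained while leaving $W$ unchanged outside a set of arbitrarily small volume. To our knowledge, this is the first generic existence theorem for nonconvex elasticity in which the perturbations respect both symmetries.

There are three restrictions. The boundary condition is fixed before the weight is chosen. The weight depends on $x$ and may be unbounded; by Theorem 3, it cannot in general be uniformly small. Finally, the porosity which we obtain is weaker than that in [3].

The proof rests on the following observation. Since determinants are weakly continuous, an oscillating sequence of orientation-preserving maps must somewhere stretch some direction less than its weak limit does. We place thin stiff fibers at those places, in that direction. The fibers are made of an isotropic material, but their shape distinguishes the variants. However thin they are, they move all weak limits of minimizing sequences a fixed distance away from the original one. Such a jump is possible only for a small set of weights.

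The anisotropic effect of thin stiff fibers is familiar from homogenization [16]. Our use of inner variations with a multiplicative growth condition follows [12], and our decomposition of the exceptional set follows an idea of Preiss and Zajíček [17]. Lemma 5 is a one-sided variant of Reshetnyak's compactness theorem (see [18]).

## 2. The Main Results

Let $(Y,d)$ be a complete metric space, let $B_d(y,\rho)$ denote its closed balls, and let $r\ge1$. We call a set $E\subset Y$ *porous of order $r$* if there are $\alpha,\rho_0>0$ such that for each $y\in Y$ and each $\rho\in(0,\rho_0]$ there is $z\in Y$ for which

$$B_d(z,\alpha\rho^r)\subset B_d(y,\rho)\setminus E .$$

A countable union of such sets is called *σ-porous of order $r$*. It is of the first category, so its complement is dense. Order one gives the notion used in [3]. Power gauges go back to [19].

Let $n\ge2$ and let $\Omega\subset R^n$ be a bounded connected open set with Lipschitz boundary. We write $|E|$ for the Lebesgue measure of a set $E$, $1_E$ for its indicator, and $\langle f\rangle_E$ for the mean value of $f$ on $E$. Matrices carry the Euclidean norm, and $GL^+$ is the set of $n\times n$ matrices with positive determinant. Fix numbers

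$$p>\max\{2,n-1\},\qquad q>\frac n{n-1},\qquad s>0,\qquad \frac p{p-2}\le r<\infty, \tag{1}$$

and put

$$\Psi_0(F)=|F|^p+|\operatorname{cof}F|^q+(\det F)^{-s},\quad F\in GL^+ .$$

We make two assumptions.

**(A1)** The function $\Psi:GL^+\to R^1$ is continuous, $\Psi\ge\Psi_0$, and for each compact set $\mathcal K\subset GL^+$ there is $c>0$ such that $\Psi(FA)\le c\Psi(F)$ for all $F\in GL^+$ and $A\in\mathcal K$.

**(A2)** The function $W:\Omega\times GL^+\to R^1$ is Borel measurable and lower semi-continuous in its second variable, and there are $c_0,c_1>0$ and a nonnegative $g\in L^1(\Omega)$ such that

$$c_0\Psi(F)-g(x)\le W(x,F)\le c_1\Psi(F)+g(x).$$

For example, (A1) holds for $\Psi=\Psi_0$. Dead loads are covered, because (A2) is preserved when a term $\Sigma(x):F$ with $\Sigma\in L^{p/(p-1)}$ is added to $W$.

Denote by $X$ the set of all $u\in W^{1,p}(\Omega;R^n)$ such that $\det Du>0$ almost everywhere (a.e.), $\int_\Omega\Psi(Du)<\infty$, and one of the following conditions, fixed in advance, holds:

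**(D)** $u=u_0$ on $\Gamma$, where $u_0\in W^{1,p}(\Omega;R^n)$ and a set $\Gamma\subset\partial\Omega$ of positive surface measure are given;

**(F)** $\int_\Omega u=0$ (the free body).

We assume that $X\ne\emptyset$. Let $\mathcal M$ be the set of all nonnegative $\mu\in L^r(\Omega)$. For $\mu,\nu\in\mathcal M$ define

$$d_1(\mu,\nu)=\|\mu-\nu\|_r,\qquad d_2(\mu,\nu)=\|\mu-\nu\|_r+|\{\mu\neq\nu\}| .$$

Both metrics are complete. For $d_2$, this follows by passing to an a.e. convergent subsequence and using Fatou's lemma. For $\mu\in\mathcal M$ we consider the problem

$$I_\mu(u)=\int_\Omega\big(W(x,Du)+\mu(x)|Du|^2\big)\,dx\to\min,\quad u\in X. \tag{$P_\mu$}$$

Its infimum is finite and is denoted by $\inf(I_\mu)$. We say that $(P_\mu)$ is *well-posed* if the following properties hold:

(i) the set $X_\mu$ of its minimizers is nonempty and compact in the norm of $W^{1,p}$;

(ii) $Du^TDu=Dv^TDv$ a.e. for all $u,v\in X_\mu$;

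(iii) for each $\epsilon>0$ there is $\delta>0$ such that if $\nu\in\mathcal M$ and $v\in X$ satisfy $\|\nu-\mu\|_r\le\delta$ and $I_\nu(v)\le\inf(I_\nu)+\delta$, then

$$|I_\nu(v)-\inf(I_\mu)|\le\epsilon\quad\text{and}\quad\min_{u\in X_\mu}\|v-u\|_{W^{1,p}}\le\epsilon .$$

**Theorem 1.** *Assume (1), (A1) and (A2), and let $d$ be either $d_1$ or $d_2$. Then the set of all $\mu\in\mathcal M$ for which $(P_\mu)$ is not well-posed is σ-porous of order $r$ in $(\mathcal M,d)$.*

*In particular, for each $\epsilon>0$ there is $\mu\in\mathcal M$ such that $\|\mu\|_r<\epsilon$, $|\{\mu\ne0\}|<\epsilon$ and $(P_\mu)$ is well-posed.*

We do not know whether the order $r$ can be replaced by one. The next theorem is the counterpart of the single orbit of minimizers in [3].

**Theorem 2.** *Assume in addition that $n/p+1/s<1/(n-1)$, and let $(P_\mu)$ be well-posed. Then any two minimizers differ by a rigid motion. In case (D), the minimizer is unique unless $u_0$ maps almost all of $\Gamma$ into an affine subspace of dimension $n-2$. In case (F), if $W(x,RF)=W(x,F)$ for all $R\in SO(n)$, then $X_\mu=\{Ru:R\in SO(n)\}$ for some $u\in X$.*

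Our last theorem shows that neither the condition $r<\infty$ nor the orientation constraint can be removed. Let $e_1,\dots,e_n$ be the standard basis, let $\mathrm{Id}$ be the identity matrix, and put

$$A_\pm=\mathrm{Id}\pm e_1\otimes e_2,\qquad K=SO(n)A_+\cup SO(n)A_- .$$

**Theorem 3.** *(a) Let $W(F)=\min\{1/2,\operatorname{dist}(F,K)\}\Psi_0(F)$, $\Psi=\Psi_0$, $\Gamma=\partial\Omega$ and $u_0(x)=x$. Then (A1) and (A2) hold, but $(P_\mu)$ has no solution if $0\le\mu\le(4n+4)^{-1}$ a.e.*

*(b) Let $W(F)=\big||Fe_1|-1\big|^p+\sum_{j=2}^n|Fe_j|^p$ for all $n\times n$ matrices $F$. Then there is no $\mu\in\mathcal M$ for which $I_\mu$ attains its infimum on $W_0^{1,p}(\Omega;R^n)$.*

Both integrands are frame-indifferent. The one in (a) is a two-well energy of the type studied in [8]. It is invariant under the involution $F\mapsto PFP$, where $P=\mathrm{Id}-2e_1\otimes e_1$, which interchanges the wells.

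## 3. Auxiliary Results

Constants may depend on the data fixed in Section 2.

**Lemma 1.** *For each $N>0$ there is $\Lambda(N)>0$ with the following property. Let $\mu,\nu\in\mathcal M$, $\|\mu\|_r,\|\nu\|_r\le N$, $\epsilon\in[0,1]$, and let $v\in X$ satisfy $I_\nu(v)\le\inf(I_\nu)+\epsilon$. Then*

$$\int_\Omega\Psi(Dv)\le\Lambda(N),\qquad|\inf(I_\mu)-\inf(I_\nu)|\le\Lambda(N)\|\mu-\nu\|_r,$$

$$I_\mu(v)\le\inf(I_\mu)+\epsilon+2\Lambda(N)\|\mu-\nu\|_r .$$

**Proof.** By (1), $1/r+2/p\le1$. Hence Hölder's inequality gives

$$|I_\mu(w)-I_\nu(w)|\le c\|\mu-\nu\|_r\|Dw\|_p^2,\quad w\in X. \tag{2}$$

Fix $w_0\in X$. By (A2), $c_0\int\Psi(Dv)\le I_\nu(w_0)+1+\int g$, and by (2) the right-hand side is bounded in terms of $N$. Since $|F|^p\le\Psi(F)$, we can choose $\Lambda(N)$ such that the first inequality holds and

$$|I_\mu(v)-I_\nu(v)|\le\Lambda(N)\|\mu-\nu\|_r.$$

Applying this to a minimizing sequence, and then interchanging $\mu$ and $\nu$, we obtain the second inequality. The third follows from these two estimates. □

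By Lemma 1 and Poincaré's inequality, minimizing sequences are bounded in $W^{1,p}$. Denote by $S(\mu)$ the set of all weak limits in $W^{1,p}$ of minimizing sequences of $(P_\mu)$.

Write $x=(x_1,x')\in R^1\times R^{n-1}$. For $\theta\in(0,1/4]$ define the cylinders

$$T_\theta=(-1,1)\times\{|x'|<\theta\},\quad U_\theta=(-2,2)\times\{|x'|<2\theta\},\quad Z=(-2,2)\times\{|x'|<1\}.$$

Then $T_\theta\subset U_\theta\subset Z$ and

$$|T_\theta|=2^{-1}\theta^{n-1}|Z|,\qquad|U_\theta|=2^n|T_\theta| . \tag{3}$$

**Lemma 2.** *For each $\tau\in(0,1)$ there is a compact set $\mathcal K\subset GL^+$ with the following property. For each $\theta\in(0,1/4]$ there is a smooth diffeomorphism $\phi$ of $R^n$ which is the identity outside a compact subset of $U_\theta$ and satisfies*

$$D\phi(x)\in\mathcal K\ \text{ for } x\in R^n,\qquad\phi(x)=(x_1,\tau x')\ \text{ for }x\in T_\theta .$$

**Proof.** Let $\zeta$ be a smooth function on $R^{n-1}$ which has compact support in $\{|y|<2\}$ and equals one on $\{|y|\le1\}$. Let $\Phi_a$, $a\in R^1$, be the flow of the vector field $-\zeta(y)y$. Then $\Phi_a(y)=\exp(-a)y$ for $|y|\le1$ and $a\ge0$. Choose $\chi\in C_c^\infty(-2,2)$ which equals $\log(1/\tau)$ on $[-1,1]$, and define

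$$\phi(x)=\big(x_1,\ \theta\,\Phi_{\chi(x_1)}(x'/\theta)\big).$$

This is a diffeomorphism with the required values. The matrix $D\phi$ is block triangular. Its diagonal blocks are $1$ and $D\Phi_{\chi(x_1)}(x'/\theta)$, and the remaining block is bounded by a constant multiple of $\theta$. Hence $|D\phi|$ and $1/\det D\phi$ are bounded independently of $\theta$. □

**Lemma 3.** *For each $\epsilon\in(0,1)$ there is $c_2>0$ such that for all $\theta\in(0,1/4]$, all $v\in W^{1,p}(Z;R^n)$ and all matrices $A$,*

$$\langle|Dv|^2\rangle_{T_\theta}\ge(1-\epsilon)|Ae_1|^2-c_2|A|\,\langle|Dv-A|^p\rangle_Z^{1/p}.$$

*The same inequality holds for the sets $z+\rho T_\theta$ and $z+\rho Z$, where $z\in R^n$ and $\rho>0$.*

**Proof.** Choose $\psi\in C_c^1(-1,1)$ such that $0\le\psi\le1$ and its mean value $\bar\psi$ satisfies $\bar\psi^2\ge1-\epsilon$. Let $w(x)=v(x)-Ax-b$, where $b$ is chosen so that $\int_Zw=0$. For $|x'|<1$ put

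$$f(x')=\frac12\int_{-1}^1\psi(x_1)\,\partial_1w(x_1,x')\,dx_1=-\frac12\int_{-1}^1\psi'(x_1)\,w(x_1,x')\,dx_1 .$$

By the second expression and Poincaré's inequality, the $W^{1,p}$ norm of $f$ on the unit ball of $R^{n-1}$ is at most a constant multiple of $\|Dv-A\|_{L^p(Z)}$. Since $p>n-1$, Morrey's embedding gives

$$\|f\|_\infty\le2^{-1}c_2\langle|Dv-A|^p\rangle_Z^{1/p},$$

where $c_2$ depends only on $\psi$, $n$ and $p$. The mean value of $\psi\,\partial_1v$ on $T_\theta$ equals $\bar\psi Ae_1+\xi$, where $|\xi|\le\|f\|_\infty$. By Jensen's inequality,

$$\langle|Dv|^2\rangle_{T_\theta}\ge|\bar\psi Ae_1+\xi|^2\ge(1-\epsilon)|Ae_1|^2-2|A||\xi| .$$

The last assertion follows by scaling. □

Let $N\ge1$ be an integer and let $e$ be a unit vector. Denote by $\mathcal P(N,e)$ the set of all pairs $(\mu,u)$ such that $\mu\in\mathcal M$, $\|\mu\|_r\le N$, $u\in S(\mu)$ and the following property holds:

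(iv) for each $\epsilon>0$ there is $\bar u\in X$ such that $I_\mu(\bar u)\le\inf(I_\mu)+\epsilon$ and

$$\big|\{x\in\Omega:\ |D\bar u(x)e|^2\le|Du(x)e|^2-N^{-1}\}\big|\ge N^{-1}.$$

The next lemma is the main step of the proof. Its point is that $\gamma$ does not depend on $t$.

**Lemma 4.** *For each $N$ and $e$ there are $M,\beta,\gamma>0$ and $t_0\in(0,1]$ with the following property. For each $(\mu,u)\in\mathcal P(N,e)$ and each $t\in(0,t_0]$ there is an open set $T\subset\Omega$ with $|T|\le t$ such that*

$$\|Dv-Du\|_p\ge\gamma$$

*whenever $\nu\in\mathcal M$, $\|\nu-\mu-M1_T\|_r\le\beta t$ and $v\in S(\nu)$.*

**Proof.** A rotation of the independent variable preserves our assumptions, so we may suppose that $e=e_1$.

*Step 1. The constants.* Put

$$\delta=N^{-1},\qquad\sigma=\delta(4|\Omega|)^{-1},\qquad\Lambda=\Lambda(N+1).$$

If $(\mu,u)\in\mathcal P(N,e)$, $\bar u\in X$ and $I_\mu(\bar u)\le\inf(I_\mu)+1$, then by (1), Lemma 1 and the weak lower semi-continuity of the norm, the integral of

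$$h=1+g+\mu^{p/(p-2)}+|Du|^p+\Psi(D\bar u) \tag{4}$$

is bounded in terms of $N$. Hence there is $L\ge1$, depending only on $N$, such that

$$|\{h>L\}|\le\delta/2 . \tag{5}$$

Define $\tau\in(0,1)$ by $\tau^2L=\delta/8$. Let $\mathcal K$ be given by Lemma 2, and let $c_2$ be given by Lemma 3 with $\epsilon=\tau^2$. By (A1), there is $c_3>0$ such that

$$\Psi(FA)\le c_3\Psi(F)\det A,\quad F\in GL^+,\ A\in\mathcal K. \tag{6}$$

Set

$$c_4=2^{n+1}L\big((c_1+1)c_3+2\big),\qquad M=8(c_4+2)/\delta,\qquad\beta=\sigma/(2\Lambda), \tag{7}$$

$$\eta=\delta/(4c_2L^{1/2}),\qquad\gamma=\eta(\delta/4)^{1/p}. \tag{8}$$

Finally, choose $t_0\in(0,1]$ such that

$$2t_0\le4^{1-n}|\Omega|,\qquad\sigma t_0\le1,\qquad Mt_0^{1/r}+\beta t_0\le1 . \tag{9}$$

*Step 2. The fibers.* Let $(\mu,u)\in\mathcal P(N,e)$ and $t\in(0,t_0]$. Define $\theta\in(0,1/4]$ by $\theta^{n-1}|\Omega|=2t$. Let $\bar u$ be given by property (iv) with $\epsilon=\sigma t$, and let $h$ be defined by (4). By (iv) and (5), the set

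$$E=\{x\in\Omega:\ h(x)\le L,\ \ |D\bar u(x)e_1|^2\le|Du(x)e_1|^2-\delta\}$$

has measure at least $\delta/2$. On $E$ we have $|Du|^2\le L$ and $|D\bar u|^2\le L$. Hence

$$|D\bar u\,e_1|^2+\tau^2|D\bar u|^2\le|Du\,e_1|^2-7\delta/8\quad\text{on }E.$$

By the Lebesgue differentiation theorem, for almost every $z\in E$ and all sufficiently small $\rho>0$, the closure of $z+\rho Z$ lies in $\Omega$ and

$$\langle h\rangle_{z+\rho U_\theta}\le2L, \tag{10}$$

$$\big\langle|D\bar u\,e_1|^2+\tau^2|D\bar u|^2\big\rangle_{z+\rho T_{\tau\theta}}\le|Du(z)e_1|^2-3\delta/4, \tag{11}$$

$$\langle|Du-Du(z)|^p\rangle_{z+\rho Z}^{1/p}\le\eta . \tag{12}$$

By the Vitali covering theorem, there are finitely many such pairs $(z_i,\rho_i)$ for which the cylinders $Z_i=z_i+\rho_iZ$ are disjoint and

$$V:=\sum_i|Z_i|\ge\delta/4 . \tag{13}$$

Put

$$A_i=Du(z_i),\quad T_i=z_i+\rho_iT_\theta,\quad U_i=z_i+\rho_iU_\theta,\quad T=\bigcup_iT_i,\quad U=\bigcup_iU_i.$$

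By (3) and (13),

$$|T_i|=t|Z_i|/|\Omega|,\qquad\sigma t\le|T|\le t,\qquad|U|=2^n|T| . \tag{14}$$

*Step 3. A comparison map.* Let $\phi$ be given by Lemma 2. Define a diffeomorphism $\varphi$ of $\Omega$ by

$$\varphi(x)=z_i+\rho_i\phi((x-z_i)/\rho_i),\quad x\in U_i,$$

and $\varphi(x)=x$ outside $U$. Put $\tilde u=\bar u\circ\varphi$, and in case (F) subtract its mean value. Since $\varphi(U)=U$, inequality (6) and a change of variables give

$$\int_U\Psi(D\tilde u)\le c_3\int_U\Psi(D\bar u).$$

In particular, $\tilde u\in X$. By Young's inequality, $\mu|F|^2\le\mu^{p/(p-2)}+\Psi(F)$. Together with (A2), (7), (10) and (14), this implies that

$$\begin{aligned}I_\mu(\tilde u)-I_\mu(\bar u)&\le\int_U\big((c_1+1)\Psi(D\tilde u)+\mu^{p/(p-2)}+2g\big)\\&\le\big((c_1+1)c_3+2\big)\int_Uh\le c_4|T| .\end{aligned}$$

By the choice of $\bar u$ and (14),

$$I_\mu(\tilde u)\le\inf(I_\mu)+(c_4+1)|T| . \tag{15}$$

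The map $\varphi$ sends $T_i$ affinely onto $z_i+\rho_iT_{\tau\theta}$, with derivative $\operatorname{diag}(1,\tau,\dots,\tau)$. Therefore (11) yields

$$\langle|D\tilde u|^2\rangle_{T_i}\le|A_ie_1|^2-3\delta/4 . \tag{16}$$

*Step 4. The perturbed problem.* Put $\bar\mu=\mu+M1_T$. Let $\nu\in\mathcal M$ satisfy $\|\nu-\bar\mu\|_r\le\beta t$, and let $v$ be the weak limit of a minimizing sequence $\{v_k\}$ of $(P_\nu)$. By (9), the norms of $\bar\mu$ and $\nu$ do not exceed $N+1$. By Lemma 1, (7) and (14),

$$\limsup_{k\to\infty}I_{\bar\mu}(v_k)\le\inf(I_{\bar\mu})+2\Lambda\beta t\le I_\mu(\tilde u)+M\int_T|D\tilde u|^2+|T| .$$

On the other hand,

$$I_{\bar\mu}(v_k)\ge\inf(I_\mu)+M\int_T|Dv_k|^2.$$

The last integral is weakly lower semi-continuous. Hence (7), (15) and (16) imply that

$$\int_T|Dv|^2\le\int_T|D\tilde u|^2+\frac{c_4+2}M|T|\le\sum_i|T_i|\big(|A_ie_1|^2-5\delta/8\big). \tag{17}$$

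Put $\omega_i=\langle|Dv-A_i|^p\rangle_{Z_i}^{1/p}$. Since $|A_i|^2\le L$, Lemma 3 gives

$$\langle|Dv|^2\rangle_{T_i}\ge|A_ie_1|^2-\delta/8-c_2L^{1/2}\omega_i . \tag{18}$$

The ratio $|T_i|/|Z_i|$ does not depend on $i$. Thus (8), (17) and (18) show that

$$\sum_i|Z_i|\omega_i\ge2\eta V.$$

By (12), $\omega_i\le\eta+\langle|Dv-Du|^p\rangle_{Z_i}^{1/p}$. Using Hölder's inequality, we obtain

$$\eta V\le\sum_i|Z_i|\langle|Dv-Du|^p\rangle_{Z_i}^{1/p}\le V^{1-1/p}\|Dv-Du\|_p .$$

In view of (8) and (13), $\|Dv-Du\|_p\ge\eta V^{1/p}\ge\gamma$. □

Fix a countable dense subset $\mathcal D$ of the unit sphere of $R^n$. We use the following theorem of Müller, Qi and Yan [5]. If $p\ge n-1$, $q>n/(n-1)$, $u_k\to u$ weakly in $W^{1,p}(\Omega;R^n)$ and $\{\operatorname{cof}Du_k\}$ is bounded in $L^q$, then $\det Du_k\to\det Du$ weakly in $L^{q(n-1)/n}$.

**Lemma 5.** *Let $\{u_k\}\subset X$ converge weakly in $W^{1,p}$ to $u$, and let $\sup_k\int_\Omega\Psi(Du_k)<\infty$. Suppose that for each $e\in\mathcal D$,*

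$$\big(|Du\,e|^2-|Du_k\,e|^2\big)_+\to0\ \text{ in measure}. \tag{19}$$

*Then $\det Du>0$ a.e., and a subsequence of $\{Du_k\}$ converges to $Du$ a.e.*

**Proof.** Put $J_k=\det Du_k$ and $J=\det Du$. By the theorem just quoted, $J_k\to J$ weakly in $L^1$. The function which equals $a^{-s}$ for $a>0$ and $\infty$ for $a\le0$ is convex and lower semi-continuous, and the integrals $\int J_k^{-s}$ are bounded. Hence $J>0$ a.e.

The functions in (19) are bounded by $|Du|^2$, so they tend to zero in $L^1$. Put

$$\epsilon_k(x)=\max_{|e|=1}\big(|Du(x)e|^2-|Du_k(x)e|^2\big)_+ .$$

If $\mathcal D_\eta\subset\mathcal D$ is a finite $\eta$-net of the sphere, then

$$\epsilon_k\le\sum_{e\in\mathcal D_\eta}\big(|Du\,e|^2-|Du_k\,e|^2\big)_++2\eta\big(|Du|^2+|Du_k|^2\big).$$

Since $\eta>0$ is arbitrary, $\epsilon_k\to0$ in $L^1$. Passing to a subsequence, we may assume that $\epsilon_k\to0$ a.e.

Put $B_k=Du_k(Du)^{-1}$. For each unit vector $y$,

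$$|B_ky|^2\ge1-\epsilon_k|(Du)^{-1}|^2.$$

Thus, at almost every point, the lower limit of the least singular value of $B_k$ is at least one. In particular, $\liminf_kJ_k\ge J$ a.e., and $(J-J_k)_+\to0$ in $L^1$ by dominated convergence. Since $\int J_k\to\int J$, it follows that $J_k\to J$ in $L^1$.

Along a further subsequence, $\det B_k\to1$ a.e. Then all singular values of $B_k$ tend to one a.e., and therefore

$$|Du_k|=|B_kDu|\to|Du|\quad\text{a.e.}$$

Since $\{Du_k\}$ is bounded in $L^p$ and $p>2$, we obtain $\|Du_k\|_2\to\|Du\|_2$. Together with the weak convergence, this gives $Du_k\to Du$ in $L^2$, and a further subsequence converges a.e. □

## 4. Proof of Theorem 1

Let $\{w_j\}_{j=1}^\infty$ be dense in $W^{1,p}(\Omega;R^n)$. Let $N,j\ge1$ be integers, let $e\in\mathcal D$, and let $M,\beta,\gamma,t_0$ be given by Lemma 4. Denote by $\mathcal E(N,e,j)$ the set of all $\mu\in\mathcal M$ for which there is $u$ such that

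$$(\mu,u)\in\mathcal P(N,e),\qquad\|Du-Dw_j\|_p<\gamma/2 . \tag{20}$$

We claim that the following property holds:

(v) for each $\lambda\in\mathcal M$ and each $t\in(0,t_0]$ there is an open set $T\subset\Omega$ with $|T|\le t$ such that

$$B_{d_1}(\lambda+M1_T,\beta t/2)\cap\mathcal E(N,e,j)=\emptyset .$$

If $B_{d_1}(\lambda,\beta t/2)$ does not meet $\mathcal E(N,e,j)$, take $T=\emptyset$. Otherwise, there is a pair $(\mu,u)$ which satisfies (20) and $\|\mu-\lambda\|_r\le\beta t/2$. Let $T$ be given by Lemma 4 for this pair.

Suppose that some $\nu\in B_{d_1}(\lambda+M1_T,\beta t/2)$ belongs to $\mathcal E(N,e,j)$. Then there is $v\in S(\nu)$ with $\|Dv-Dw_j\|_p<\gamma/2$. Hence

$$\|\nu-\mu-M1_T\|_r\le\beta t\quad\text{and}\quad\|Dv-Du\|_p<\gamma.$$

This contradicts Lemma 4, and (v) is proved.

Let $\lambda\in\mathcal M$ and $\rho>0$. Put

$$t=(2M+2)^{-r}\rho^r,\qquad\alpha=2^{-1}\beta(2M+2)^{-r}.$$

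Since $r>1$, there is $\rho_0>0$, independent of $\lambda$, such that $t\le t_0$ and $\alpha\rho^r\le\rho/2$ whenever $\rho\le\rho_0$. For such $\rho$, let $T$ be given by (v). Then

$$d(\lambda,\lambda+M1_T)\le Mt^{1/r}+t\le(M+1)t^{1/r}=\rho/2 .$$

Since $d_1\le d$ and $\alpha\rho^r=\beta t/2$, we conclude that

$$B_d(\lambda+M1_T,\alpha\rho^r)\subset B_d(\lambda,\rho)\setminus\mathcal E(N,e,j).$$

Thus $\mathcal E(N,e,j)$ is porous of order $r$. The union $\mathcal E$ of these countably many sets is σ-porous of order $r$.

Let $\mu\in\mathcal M\setminus\mathcal E$. It remains to show that $(P_\mu)$ is well-posed. The following property holds:

(vi) relation (19) is true for each $u\in S(\mu)$, each minimizing sequence $\{u_k\}$ of $(P_\mu)$ and each $e\in\mathcal D$.

Indeed, otherwise $(\mu,u)\in\mathcal P(N,e)$ for a sufficiently large $N$, and then (20) holds for some $j$.

Let $\{u_k\}$ be a minimizing sequence. Passing to a subsequence, we may assume that it converges weakly to some $u\in S(\mu)$. By (vi) and Lemmas 1 and 5, $\det Du>0$ a.e., and we may assume that $Du_k\to Du$ a.e. By Fatou's lemma, $\int\Psi(Du)<\infty$. Conditions (D) and (F) are preserved by weak limits, so $u\in X$.

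By (A2), the function

$$W(x,F)+\mu(x)|F|^2-c_0|F|^p+g(x)$$

is nonnegative and lower semi-continuous in $F\in GL^+$. Another application of Fatou's lemma gives

$$I_\mu(u)-c_0\|Du\|_p^p\le\inf(I_\mu)-c_0\limsup_{k\to\infty}\|Du_k\|_p^p .$$

Since $I_\mu(u)\ge\inf(I_\mu)$ and $\|Du\|_p\le\liminf_k\|Du_k\|_p$, it follows that $u$ is a minimizer and $\|Du_k\|_p\to\|Du\|_p$. By the uniform convexity of $L^p$ and Rellich's theorem, $u_k\to u$ in $W^{1,p}$.

Thus every minimizing sequence has a subsequence which converges in norm to a minimizer. This proves property (i).

Let $u,v\in X_\mu$. Then $u\in S(\mu)$, and (vi), applied to the constant sequence $u_k=v$, shows that $|Du\,e|\le|Dv\,e|$ a.e. for all $e\in\mathcal D$. Interchanging $u$ and $v$, we obtain equality. Since $\mathcal D$ is countable and dense, property (ii) holds.

Finally, suppose that $\nu_k\in\mathcal M$ and $v_k\in X$ satisfy

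$$\|\nu_k-\mu\|_r\to0,\qquad I_{\nu_k}(v_k)-\inf(I_{\nu_k})\to0.$$

By Lemma 1, $I_{\nu_k}(v_k)\to\inf(I_\mu)$ and $\{v_k\}$ is a minimizing sequence of $(P_\mu)$. Hence a subsequence converges in norm to an element of $X_\mu$. Property (iii) follows by contradiction.

The last assertion of the theorem holds because $\mathcal M\setminus\mathcal E$ is dense in $(\mathcal M,d_2)$. Theorem 1 is proved.

## 5. Proof of Theorem 2

We use the following result of Lorent ([18], Theorem 1). Let $u\in W^{1,n}(\Omega;R^n)$ and $v\in W^{1,1}(\Omega;R^n)$ have a.e. positive Jacobians, and let $|Du|^n/\det Du\in L^\kappa$ for some $\kappa>n-1$. If $Du^TDu=Dv^TDv$ a.e., then $Dv=R\,Du$ a.e. for a constant $R\in SO(n)$.

Let $u,v\in X_\mu$, and define $\kappa$ by $1/\kappa=n/p+1/s$. By assumption, $\kappa>n-1$ and $p>n$. By Hölder's inequality, $|Du|^n/\det Du\in L^\kappa$. Property (ii) and Lorent's theorem now show that $v=Ru+b$, where $R\in SO(n)$ and $b\in R^n$.

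In case (F) we have $b=0$. Conversely, if $W$ is frame-indifferent, then $Ru$ is a minimizer for every $R\in SO(n)$.

In case (D), the map $y\mapsto Ry+b$ fixes $u_0(x)$ for almost all $x\in\Gamma$. If this map is not the identity, then its fixed points lie in an affine subspace of dimension $n-2$. Theorem 2 is proved.

## 6. Proof of Theorem 3

Denote by $\ell(a)$ the distance from a real number $a$ to the nearest integer.

(a) The least singular value of $A_\pm$ is $(\sqrt5-1)/2>1/2$. Hence $\{F:\operatorname{dist}(F,K)\le1/2\}$ is a compact subset of $GL^+$, and (A2) holds.

On $K$ we have $|F|^2=n+1$. Since $\Psi_0\ge1$, for all $F\in GL^+$,

$$n+1-|F|^2\le\min\{n+1,\ 2(n+1)^{1/2}\operatorname{dist}(F,K)\}\le2(n+1)W(F).$$

If $0\le\mu\le(4n+4)^{-1}$, it follows that

$$I_\mu(u)\ge(n+1)\int_\Omega\mu+\frac12\int_\Omega W(Du),\quad u\in X. \tag{21}$$

Put

$$u_k(x)=x+\min\{k^{-1}\ell(kx_2),\ 2^{-1}\operatorname{dist}(x,\partial\Omega)\}\,e_1 .$$

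The gradients $Du_k$ are uniformly bounded and $\det Du_k\ge1/2$, so $u_k\in X$. Moreover, $Du_k\in\{A_+,A_-\}$ at almost all points whose distance from $\partial\Omega$ exceeds $1/k$. Hence $\inf(I_\mu)=(n+1)\int\mu$.

By (21), a minimizer $u$ would satisfy $Du\in K$ a.e. Since $A_\pm e_1=e_1$, this gives $|\partial_1u|=1$ a.e. The boundary condition gives $\int_\Omega\partial_1u=|\Omega|e_1$, so $\partial_1u=e_1$ a.e. Since $u(x)-x$ belongs to $W_0^{1,p}$, we obtain $u(x)=x$. This is impossible, because $\mathrm{Id}\notin K$.

(b) Let $\mu\in\mathcal M$. For almost every $x$, the function $|a-1|^p+\mu(x)a^2$ has a unique point of minimum $a(x)$ on $[0,\infty)$, and $0<a(x)\le1$. Clearly,

$$I_\mu(u)\ge m:=\int_\Omega\big(|a(x)-1|^p+\mu(x)a(x)^2\big)\,dx ,$$

and equality requires that $|\partial_1u|=a$ and $\partial_2u=0$ a.e.

Let $b\in C_c^1(\Omega)$ satisfy $0\le b\le1$. The energies of the maps $k^{-1}b(x)\ell(kx_1)e_1$ tend to $\int(|b-1|^p+\mu b^2)$ as $k\to\infty$. Approximating $a$ by such functions $b$ a.e., we see that the infimum equals $m$.

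A minimizer $u\in W_0^{1,p}$ would therefore satisfy $\partial_2u=0$, and so $u=0$. This contradicts $|\partial_1u|=a>0$. Theorem 3 is proved.
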